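# Greedy Vector Summarization Beats Sampling: Optimal Rates for Kernel Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel herding is the Frank–Wolfe method with equal weights. It summarizes the mean of a distribution of feature vectors by greedily choosing $N$ of them. In infinite dimensions its general guarantee has been the error $O(N^{-1/2})$ of random sampling, although experiments show faster convergence. We prove that herding attains the optimal rate for a range of Sobolev kernels and every smooth positive density on a sphere or torus of any dimension $d$. For the proximity kernel $e^{-\|x-y\|}$ on the sphere, the error after every step $N$ is $O(N^{-1/2-1/(2d)})$ if $d\ge2$, and $O(\sqrt{\log N}/N)$ if $d=1$. The same theorem shows that greedily maximizing the sum of distances on a sphere gives optimal $L^2$ cap discrepancy. We also show that herding has error $o(N^{-1/2})$ for every continuous spectral kernel on these spaces, while Frank–Wolfe with line search cannot improve the exponent $1/2$.

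## 1 Introduction

Many data summaries replace the mean of a large set of vectors by the mean of a few. Feldman, Ozer and Rus [8] use the Frank–Wolfe method to do this deterministically: $O(1/\varepsilon)$ weighted vectors give squared error at most $\varepsilon$ times the variance. Their application is the average proximity $e^{-\|x-y\|}$ between mobile users. A random sample of the same size has the same error in expectation, so the guarantee removes the randomness but does not shrink the summary.

Does greedy selection actually need fewer vectors than sampling? For orthogonal vectors it does not. The interesting case is that of kernel features, where the vector of a location $x$ is the function $K(x,\cdot)$. The mean vector then records the average proximity of the population to every location. Greedy selection with equal weights is known in this setting as *kernel herding* [6, 18]. It was proposed as a way to beat sampling, but the original proof does not apply in infinite dimensions [1].

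This paper proves (1) optimal rates for herding, for a range of kernels in every dimension; (2) a strict improvement over sampling for all continuous spectral kernels; and (3) a lower bound showing that the choice of weights matters.

**Theoretical Contribution:** For a kernel of Sobolev order $s$ with
$$d/2<s<\tfrac12\big(1+\sqrt{d^2+1}\big),\tag{1}$$
the error of herding has the best order possible for a sequence of points (Theorem 1). The range includes $s=(d+1)/2$, the order of the proximity and distance kernels. For locations on the globe, $O(\varepsilon^{-2/3})$ points therefore give squared error $\varepsilon$, and no choice of points and weights does better. The algorithm is unchanged. The result concerns smooth positive densities on spheres and tori, with points chosen from the whole space.

### 1.1 Solution Overview

**A minimizer is good at every scale:** Herding inserts a point where the current error function $U$ is smallest. The usual analysis compares this value with the global average of $U$. We compare it with local averages of every radius. Thus one greedy sequence controls a whole family of high-frequency parts of the kernel.

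**Local energies:** We split the squared error by scale and location, and give each part a weight. For suitable weights, a step adds a bounded amount of noise at each scale and subtracts an amount proportional to the local error.

**Choosing weights backwards:** At the final time all weights equal one. Moving backwards in time, we halve a weight whenever its local error is small, which costs little. When no weight can be halved, the remaining local errors are large enough to cancel the noise from coarse scales. What is left has the order of the noise at scale $N^{-1/d}$.

### 1.2 Related Work

Chen, Welling and Smola [6] prove error $O(1/N)$ when the mean lies in the relative interior of the convex hull of the features. Bach, Lacoste-Julien and Obozinski [1] identify herding with Frank–Wolfe and show that this assumption fails for infinite-dimensional Mercer kernels on compact spaces. They observe fast convergence for periodic Sobolev kernels and leave its explanation open. For the uniform measure on the circle and a one-point start, certain kernels give explicit van der Corput sequences, which can be analyzed directly [12, 19].

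The same question appears in discrepancy theory. Brown and Steinerberger [4] and Kritzinger [10] prove sampling-type bounds for greedy sequences and observe much better behavior. Steinerberger [16] obtains a polynomial gain along a subsequence for a related one-dimensional quantity. Bilyk, Mastrianni, Matzke and Steinerberger [3] prove optimal greedy energy bounds on spheres for singular Riesz kernels. For the distance kernel they prove $O(N^{-1/2})$ and give numerical evidence of a faster rate.

Other algorithms are known to beat sampling. Discrepancy methods thin a large sample [7, 13], and the orthogonal greedy algorithm recomputes signed weights at every step [15]. To our knowledge, no exponent better than $1/2$ was known for herding itself with Sobolev kernels in dimension $d\ge2$.

## 2 Problem Statement

Let $\mathcal M$ be the flat torus $\mathbb T^d$ or the sphere $\mathbb S^d$, with uniform probability measure $dy$ and Laplacian $\Delta$. The input is a probability measure $\rho$ with a positive $C^\infty$ density, also written $\rho$, and a continuous positive semidefinite kernel $K$. For a signed measure $\sigma$, write
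$$\sigma(\varphi)=\int\varphi\,d\sigma,\qquad K\sigma(y)=\int K(y,z)\,d\sigma(z),\qquad \|\sigma\|_K^2=\sigma(K\sigma).$$

**Problem 1.** Choose a sequence $x_1,x_2,\ldots\in\mathcal M$ such that
$$\mathrm{err}_N=\Big\|\frac1N\sum_{i\le N}\delta_{x_i}-\rho\Big\|_K$$
is small for every $N$.

This is the distance between the mean feature vectors of the summary and of $\rho$.

**Definition 1.** The kernel $K$ is *spectral* if it is a function of $\Delta$. It has *order* $s>d/2$ if it acts on functions of mean zero as $\kappa(\sqrt{-\Delta})$, where $\kappa$ is smooth, $\kappa(\lambda)\asymp\lambda^{-2s}$, and $|\kappa^{(a)}(\lambda)|\le C_a\lambda^{-2s-a}$ for all $a$. We put $\beta=2s-d$.

**Examples.** Periodic Sobolev and Matérn kernels are of this form. On the sphere, the distance kernel $2-\|x-y\|$ has eigenvalues proportional to $\Gamma(n-\frac12)/\Gamma(n+d+\frac12)$ in degree $n\ge1$, so its order is $(d+1)/2$. The kernel $e^{-\|x-y\|}$ has the same order. Its eigenvalues are comparable to $n^{-d-1}$ [11], and expanding in powers of $\|x-y\|$ gives a full asymptotic expansion in $n$, hence the derivative bounds.

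## 3 The Coreset Algorithm

> **Algorithm 1: Herding**
>
> **Input:** $K$, $\rho$, a finite signed measure $\sigma_0$ of total mass zero, and tolerances $\tau_t\ge0$.
>
> For $t=0,1,2,\ldots$:
> 1. Set $U_t\gets K\sigma_t$.
> 2. Output any $x_{t+1}$ with $U_t(x_{t+1})\le\min U_t+\tau_t$.
> 3. Set $\sigma_{t+1}\gets\sigma_t+\delta_{x_{t+1}}-\rho$.

**Overview of Algorithm 1:** With $\sigma_0=0$, this is Frank–Wolfe with step size $1/(t+1)$. With $\sigma_0=dy-\rho$, it is the rule of [6], which minimizes $\mathrm{err}_{t+1}$ at each step. Any finite set of prescribed starting points can also be placed in $\sigma_0$. The tolerances allow Line 2 to search a finite net.

Put $E_t=\|\sigma_t\|_K^2$. Since $N\,\mathrm{err}_N\le\sqrt{E_N}+\sqrt{E_0}$, it suffices to bound $E_N$.

## 4 Correctness

**Theorem 1 (Optimal rate of herding).** Let $K$ have order $s$ satisfying (1), and let $\tau_t=O((t+1)^{-\beta/d})$. Every output of Algorithm 1 satisfies, for all $N\ge2$,
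$$
\mathrm{err}_N\le C\cdot\begin{cases}N^{-s/d},&s<d,\\ N^{-1}\sqrt{\log N},&s=d=1,\\ N^{-1},&s>d=1,\end{cases}
$$
where $C$ does not depend on $N$. In each case, no sequence has error of smaller order.

Take the distance kernel and uniform $\rho$. By Stolarsky's identity [17], $\mathrm{err}_N$ is then a constant multiple of the $L^2$ spherical cap discrepancy. This gives the following bound, which matches Beck's lower bound [2].

**Corollary 1.** Start from any finite subset of $\mathbb S^d$, $d\ge2$, and repeatedly add a point that maximizes the sum of Euclidean distances to the previous points. The first $N$ points have $L^2$ cap discrepancy $O(N^{-1/2-1/(2d)})$.

The rest of this section proves Theorem 1.

**Parameters.** Condition (1) says that $4s(s-1)<d^2$. We can therefore fix $p$ with $2s-d/p<2$, such that $2s/d<p<2$ if $s<d$, and $p>2$ if $s\ge d=1$. Choose $\gamma',\gamma$ with
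$$\beta<2s-d/p<\gamma'<\gamma<\min(2,2s).\tag{2}$$
We will choose three constants in this order: a large power of two $\Lambda$, a small $\vartheta>0$, and a large $A\ge\Lambda$. Let $\Theta=2^h$ be the power of two in $[\Lambda^{\gamma'},2\Lambda^{\gamma'})$. Constants in $\lesssim$ do not depend on $\Lambda,\vartheta,A$. Constants in $\lesssim_\Lambda$ may depend on $\Lambda$. No constant depends on $t$ or $N$.

Put $r_j=\Lambda^{-j}$, $R_0=1$, and $R_j=r_{j-1}$ for $j\ge1$.

### 4.1 Kernel estimates

Let $|y-z|$ be the chordal distance, with the torus embedded as a product of circles, rescaled so that the diameter is one. It is comparable to geodesic distance. The kernels in this subsection are invariant under isometries. In particular they are symmetric, and they commute with derivatives along Killing fields.

We use the standard Gaussian bounds for the heat kernel and the following localization estimate [9]. If $F$ ranges over a bounded subset of $C_c^\infty([\frac12,2])$, then for all $a,n$ and bounded $R$, the kernel of $F(R\sqrt{-\Delta})$ has derivatives of order $a$ bounded by
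$$C_{a,n}\,R^{-d-a}(1+|y-z|/R)^{-n}.\tag{3}$$

For $0<R\le1$, define the averaging operator
$$\eta_R=(1-2^{-\gamma})\sum_{i\ge0}2^{-\gamma i}\exp(4^iR^2\Delta).$$
The heat kernel bounds give
$$\eta_R(y,z)\asymp R^\gamma(R+|y-z|)^{-d-\gamma}.\tag{4}$$

Fix an even integer $\ell>2s$. A function $\varphi$ is *$R$-smooth* if $\|\nabla^a\varphi\|_\infty\le R^{-a}$ for $0\le a\le\ell$. It is an *$R$-bump at $y$* if it is also supported in the closed ball $B(y,R)$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals one on $[0,\frac18]$ and zero on $[\frac14,\infty)$.

Consider one step of the algorithm, and write $\sigma=\sigma_t$, $U=U_t$, $x=x_{t+1}$, $\tau=\tau_t$. Define the nonnegative numbers
$$a(R)=\eta_RU(x)-\min U,\qquad a_0=\rho(U)-\min U,\qquad a_j=a(r_j)\quad(j\ge1).$$
By (4), $a_0\asymp a(1)$, consecutive $a_j$ are comparable up to factors depending on $\Lambda$, and
$$R^{-\gamma}a(R)\lesssim r^{-\gamma}a(r)\qquad(r\le R).\tag{5}$$

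**Lemma 1.** If $\varphi$ is an $R$-bump at $x$, then $|\sigma(\varphi)|\lesssim R^{-\beta}a(R)$. If $\varphi$ is $R$-smooth, then $|\sigma(\varphi)|\lesssim R^{-2s}a_0$.

*Proof.* Let $L$ be the inverse of $K$ on functions of mean zero, and zero on constants. Since $\sigma$ has mass zero,
$$\sigma(\varphi)=\int L\varphi\cdot(U-\min U).$$
Split $L$ smoothly into pieces $L_r$ of frequency about $1/r$, for dyadic $r$. Let $\varphi$ be an $R$-bump at $y$. Apply (3) to $L_r$ if $r\ge R$. If $r<R$, apply it to $L_r\Delta^{-\ell/2}$ acting on $\Delta^{\ell/2}\varphi$. This gives
$$|L_r\varphi(z)|\lesssim r^{-2s}\min\{(r/R)^\ell,(R/r)^d\}\Big(1+\frac{|z-y|}{\max(r,R)}\Big)^{-n}.$$
Summing over $r$ yields $|L\varphi(z)|\lesssim R^d(R+|z-y|)^{-d-2s}$. As $\gamma<2s$, this is $\lesssim R^{-\beta}\eta_R(y,z)$, which proves the first claim.

For the second claim, split $\varphi$ into bumps by a partition of unity. Summing the same bound gives $\|L\varphi\|_\infty\lesssim R^{-2s}$. ∎

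**Lemma 2.** There are invariant kernels $H_0=K,H_1,H_2,\ldots$ such that, for $j\ge1$:

- (a) $|H_j|\lesssim r_j^\beta$, and $H_j(y,z)=0$ when $|y-z|>R_j$.
- (b) $H_j\sigma(x)\le-a_j+\tau+O(\log\Lambda)\sum_{i<j}\Lambda^{-\gamma(j-i)}a_i$.
- (c) $\|H_j\rho\|_{C^\ell}\lesssim r_j^\gamma R_j^{2s}$.

Moreover, for $j\ge0$:

- (d) The derivatives of $H_j-H_{j+1}$ of order $a\le2\ell$ are $\lesssim_\Lambda r_j^{\beta-a}$.

*Proof.* Let $T_j=K-\eta_{r_j}K$. Since $\gamma<2$, its multiplier obeys the derivative bounds of Definition 1 with the extra factor $\min\{1,(r_j\lambda)^\gamma\}$. Summing (3) over dyadic pieces and using $\beta<\gamma$, we get
$$|T_j|\lesssim r_j^\beta,\qquad|\nabla^aT_j(y,z)|\lesssim r_j^\gamma|y-z|^{\beta-\gamma-a}.\tag{6}$$
Set
$$H_j(y,z)=\zeta(|y-z|/R_j)\,\big(T_j(y,z)-c_j\big),$$
where $c_j$ makes $\int H_j(y,z)\,dz=0$. Since $\gamma-\beta<d$, (6) gives
$$|c_j|\lesssim r_j^\gamma R_j^{\beta-\gamma},\qquad\int|H_j(y,z)|\,dz\lesssim r_j^\gamma R_j^{2s-\gamma}.$$
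This proves (a).

The function $H_j(y,\cdot)$ has mean zero and is even under reflection through $y$. Taylor's formula therefore bounds $H_j\rho$ by $O(R_j^2)\int|H_j(y,z)|\,dz$. The same holds for derivatives of $\rho$ along Killing fields, which proves (c).

By (6), $(T_j-H_j)(x,\cdot)$ is a sum, over dyadic $R\in[R_j,1]$, of $O(r_j^\gamma R^{\beta-\gamma})$ times an $R$-bump at $x$. Lemma 1 and (5) give
$$|(T_j-H_j)\sigma(x)|\lesssim\sum_R(r_j/R)^\gamma a(R)\lesssim\log\Lambda\sum_{i<j}\Lambda^{-\gamma(j-i)}a_i.$$
The greedy choice gives $T_j\sigma(x)=U(x)-\eta_{r_j}U(x)\le-a_j+\tau$. This proves (b).

For (d), put $T_0=K$. The kernels $T_j-H_j$ and $T_{j+1}-H_{j+1}$ satisfy the required bounds by (6). So does $T_j-T_{j+1}$, by (3), because its multiplier decays rapidly beyond frequency $1/r_{j+1}$. ∎

### 4.2 Local errors and weights

**Local errors.** For $j\ge0$ and $y\in\mathcal M$, let $\zeta_y=\zeta(|\cdot-y|/R_j)$. Define
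$$D_j(y)=\sigma(\zeta_y),\qquad V_j(y)=\sup_\varphi\Big|\sigma(\varphi)-\frac{\rho(\varphi)}{\rho(\zeta_y)}D_j(y)\Big|,\qquad\alpha_j=V_j+|D_j|,$$
where $\varphi$ ranges over $R_j$-bumps at $y$. Every such bump satisfies $|\sigma(\varphi)|\lesssim\alpha_j(y)$. Conversely, Lemma 1 gives
$$r_j^\beta\alpha_j(y)\lesssim_\Lambda a_j\qquad\text{when }|y-x|\le R_j.\tag{7}$$

Subtracting $\rho$ from $\sigma$ leaves $V_j$ unchanged and lowers $D_j$ by $b=\rho(\zeta_y)\asymp R_j^d$. Since $\int_{D-b}^D2|u|\,du\ge b|D|/2$, it follows that
$$\text{subtracting }\rho\text{ lowers }D_j\alpha_j=D_jV_j+D_j|D_j|\text{ by at least }b\,\alpha_j/2.\tag{8}$$
Adding $\delta_x$ changes $D_j(y)$ and $V_j(y)$ by $O(1)$, and only when $|y-x|\le R_j$.

**Nodes.** Let $n_j=Nr_j^d$, and let $J$ be the largest index with $n_J\ge1$. We may assume $J\ge1$. For $0\le j\le J$, put $\Gamma_j=\min(1,Ar_j)$, so that $\Gamma_j\ge R_j$.

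If $\Gamma_j=1$, level $j$ has a single *node* $q$, with $w_q\equiv1$. Otherwise its nodes form a maximal $(\Gamma_j/2)$-separated set, and $(w_q)$ is a nonnegative partition of unity in which $w_q$ is $O(1)$ times a $\Gamma_j$-bump at $q$. Level $j$ has $\asymp\Gamma_j^{-d}$ nodes. A node $q'$ of level $j-1$ is a *parent* of a node $q$ of level $j$, and $q$ is its *child*, if $|q-q'|\le10\Gamma_{j-1}$.

**Definition 2.** A *weighting* assigns a value $m(q)\in\{1,\frac12,\frac14,\ldots\}$ to each node, such that $m=1$ on level $J$ and
$$\min\{1,2m(q')\}\le m(q)\le\Theta\,m(q')\qquad\text{whenever $q'$ is a parent of $q$}.$$
A node is *free* if halving its value gives another weighting.

Let $m_j=\sum_qm(q)w_q$, summed over level $j$. Put $\mu_0=m_0$ and $\mu_j=m_j-m_{j-1}$. Then $\mu_0$ is constant and $\sum_j\mu_j=1$.

**Lemma 3.** Every weighting satisfies the following.

- (a) $0\le\mu_j\le2\Theta^{j-i}\mu_i$ for $i<j$.
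- (b) $|\nabla^am_j(z)|\lesssim_\Lambda A^{-1}r_j^{-a}\mu_j(y)$ for $1\le a\le\ell$ and $|z-y|\le R_j$.
- (c) If $q$ is a free node of level $j$, then $\mu_j\ge m(q)/(2\Theta)$ on $B(q,4\Gamma_j)$.

*Proof.* Fix $y$ and $j\ge1$. Any node $q'$ of level $j-1$ with $w_{q'}(y)>0$ is a parent of all level-$j$ nodes within $9\Gamma_j$ of $y$. Those nodes have values in $[m(q'),\Theta m(q')]$. Hence their values are within a factor $\Theta$ of $m_j(y)$, and
$$m_{j-1}(y)\le m_j(y)\le\Theta m_{j-1}(y).$$

Suppose that some level-$j$ node within $4\Gamma_j$ of $y$ is free or has value below one. All its parents, including every such $q'$, then have value at most $1/2$. The nodes above therefore have values at least $2m(q')$, so
$$\mu_j(y)\ge m_j(y)/2.\tag{9}$$
For $j=0$, (9) is trivial. This proves (c).

For (b), the derivative vanishes unless $\Gamma_j=Ar_j$ and a node within $2\Gamma_j$ of $y$ has value below one. In that case it is $\lesssim\Theta\Gamma_j^{-a}m_j(y)$, and (9) applies.

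For (a), if $\mu_j(y)>0$ then $m_i(y)<1$, so (9) holds at level $i$. Thus $\mu_j(y)\le\Theta^{j-i}m_i(y)\le2\Theta^{j-i}\mu_i(y)$. ∎

### 4.3 One step of the algorithm

Let $G_j=H_j-H_{j+1}$ for $j<J$, and $G_J=H_J$. Put $P_0=0$, and
$$P_j=r_j^{\beta-d}\big(\vartheta D_j\alpha_j-D_j/\vartheta\big)\qquad(j\ge1).$$
The weighted energy is
$$\mathcal F_m(\sigma)=\sum_{j=0}^J\iint m_j(y)G_j(y,z)\,d\sigma(y)\,d\sigma(z)+\sum_{j=1}^J\int\mu_jP_j\,dy.$$
If $m\equiv1$, then $\mathcal F_m(\sigma)=\|\sigma\|_K^2$. The terms $P_j$ convert gains and losses at the inserted point into averages over the whole space.

**Lemma 4.** The constants $\Lambda,\vartheta,A$ can be chosen, with $\Lambda$ arbitrarily large, so that for some $C,c>0$ and every weighting,
$$\mathcal F_m(\sigma_{t+1})-\mathcal F_m(\sigma_t)\le2\tau_t+\sum_{j=0}^Jr_j^\beta\int\mu_j\,(C-c\,\alpha_j)\,dy.$$
Here $\alpha_j$ may be evaluated at either $\sigma_t$ or $\sigma_{t+1}$.

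*Proof.* The two values of $\alpha_j$ differ by $O(1)$, so we use $\sigma_t$. Put $v=\delta_x-\rho$ and
$$Q_j(y,z)=(m_j(z)-m_j(y))\,G_j(y,z).$$
Expand the quadratic forms and sum by parts in $j$. The increment is the sum of the following four terms:
$$2\sum_j\big[\mu_j(x)\,H_j\sigma(x)-\sigma(\mu_j\,H_j\rho)\big],\tag{10}$$
$$\sum_j\Big[\sigma(Q_j(x,\cdot))+\int\sigma(Q_j(y,\cdot))\,d\rho(y)\Big],\tag{11}$$
$$\sum_j\iint m_j(y)G_j(y,z)\,dv(y)\,dv(z),\tag{12}$$
$$\sum_{j\ge1}\int\mu_j\,\big(P_j[\sigma+v]-P_j[\sigma]\big)\,dy.\tag{13}$$
We bound them using
$$X=\sum_j\mu_j(x)a_j,\qquad Y=\sum_j\mu_j(x)r_j^\beta,\qquad\bar X=\sum_{j\ge1}r_j^\beta\!\int\mu_j\alpha_j,\qquad\bar Y=\sum_jr_j^\beta\!\int\mu_j.$$

**Bound on (10):** The bracket for $j=0$ is $\mu_0(U(x)-\rho(U))\le\mu_0(-a_0+\tau)$. For $j\ge1$, apply Lemma 2(b). By Lemma 3(a), the resulting error terms sum to
$$\lesssim X\log\Lambda\sum_{k\ge1}(\Theta\Lambda^{-\gamma})^k.$$
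Next, $\mu_j$ is $O(\Theta^j\mu_0)$ times an $R_j$-smooth function. Lemmas 1 and 2(c) give
$$|\sigma(\mu_jH_j\rho)|\lesssim(\Theta\Lambda^{-\gamma})^j\mu_0a_0.$$
Since $\gamma'<\gamma$, for large $\Lambda$ the term (10) is at most $-X+2\tau$.

**Bound on (11):** We have $Q_0=Q_J=0$. For other $j$, Lemmas 2(a), 2(d) and 3(b) show that $Q_j(y,\cdot)$ is an $R_j$-bump at $y$ times a factor $\lesssim_\Lambda A^{-1}\mu_j(y)r_j^\beta$. Using (7) at $y=x$, the term (11) is $\lesssim_\Lambda(X+\bar X)/A$.

**Bound on (12):** We have $|G_j|\lesssim r_j^\beta$, and $\sum_jr_j^\beta m_j\lesssim\sum_jr_j^\beta\mu_j$ pointwise. Hence (12) is $\lesssim Y+\bar Y$.

**Bound on (13):** First subtract $\rho$. By (8), this contributes at most
$$-c_\Lambda\vartheta\bar X+C_\Lambda\bar Y/\vartheta.$$
Then add $\delta_x$. This affects only $y\in B(x,R_j)$. There, $D_j$ rises by $\zeta_y(x)$, and by (7), $D_j\alpha_j$ rises by $\lesssim_\Lambda1+r_j^{-\beta}a_j$. On this ball, Lemma 3(b) gives
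$$|\mu_j(y)-\mu_j(x)|\lesssim_\Lambda\big(\mu_j(x)+\mu_{j-1}(x)\big)/A.$$
Use $\int\zeta_y(x)\,dy\asymp R_j^d$ and $a_j\lesssim_\Lambda a_{j-1}$. The contribution is at most
$$C_\Lambda\vartheta(X+Y)+\frac{C_\Lambda}{\vartheta A}Y-\frac{c_\Lambda}{\vartheta}(Y-\mu_0).$$

Now take $\vartheta$ small and $A\ge\max(\Lambda,\vartheta^{-2})$. The four bounds sum to at most
$$2\tau-X/2-c\bar X+C\bar Y,$$
where we used $\mu_0\le\bar Y$. Finally, (7) gives $X\ge\mu_0a_0\ge c\int\mu_0\alpha_0$, which supplies the term $j=0$. ∎

For a node $q$ of level $j$, let $\alpha_q$ be the average of $\alpha_j$ over $B(q,4\Gamma_j)$.

**Lemma 5.** Halving the value of a free node $q$ of level $j$ changes $\mathcal F_m(\sigma)$ by at most $C\,m(q)\,r_j^\beta(1+\alpha_q^2)$, where $C$ may depend on $\Lambda,\vartheta,A$.

*Proof.* The energy is linear in the node values. The coefficient of $m(q)$ is
$$\iint w_q(y)G_j(y,z)\,d\sigma(y)\,d\sigma(z)+\int w_q(P_j-P_{j+1})\,dy.$$

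Let $\varphi$ be $R_j$-smooth and supported in $B(q,2\Gamma_j)$. Split it into boundedly many pieces, each supported in a ball of radius $R_j/2$. Up to a constant, each piece is an $R_j$-bump at every point of its ball. Averaging over that ball and summing gives $|\sigma(\varphi)|\le C\alpha_q$.

Apply this once in each variable, using Lemma 2(d). The double integral is at most $Cr_j^\beta\alpha_q^2$ in absolute value. The same bound gives $\alpha_j,\alpha_{j+1}\le C\alpha_q$ on the support of $w_q$, which bounds the second integral. ∎

### 4.4 Choosing the weights

For $k\ge0$, let $u_{j,k}$ be the fraction of level-$j$ nodes with $m(q)\ge2^{-k}$. For $j<J$, let $f_{j,k}$ be the fraction that are free and have $m(q)=2^{-k}$. Put $f_{J,0}=1$, and $f_{J,k}=0$ for $k>0$. Quantities with indices out of range are zero. Define
$$W=\sum_{j,k}2^{-k}r_j^\beta\,u_{j,k}^{1-1/p}.$$
The next lemma shows that the free nodes and the last level account for all of $W$.

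**Lemma 6.** If $\Lambda$ is large enough, independently of $A$ and $\vartheta$, then
$$W\le4\sum_{j,k:\;u_{j,k}>0}2^{-k}r_j^\beta\,f_{j,k}\,u_{j,k}^{-1/p}.$$

*Proof.* A node of level $j<J$ and value $2^{-k}$ that is not free has a parent of value at least $2^{-k-1}$, or a child of value $2^{h-k}$. A node has $O(1)$ parents and $O((\Gamma_j/\Gamma_{j+1})^d)$ children. Hence, for a constant $C_0\ge1$ depending only on $\mathcal M$,
$$u_{j,k}\le f_{j,k}+u_{j,k-1}+C_0u_{j-1,k+1}+C_0\Lambda^du_{j+1,k-h}.$$
This also holds for $j=J$. It stays true if each of the last three terms is capped at $u_{j,k}$.

Multiply by $u_{j,k}^{-1/p}$, and use $u^{-1/p}\min(u,z)\le z^{1-1/p}$ on those three terms. Then sum with weights $2^{-k}r_j^\beta$. The three terms contribute at most
$$\Big(\frac12+2C_0\Lambda^{-\beta}+C_0\frac{\Lambda^{2s-d/p}}{\Theta}\Big)W.$$
By (2), this is at most $\frac34W$ for large $\Lambda$. ∎

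Fix $\Lambda,\vartheta,A$ so that Lemmas 4 and 6 hold. From now on, constants may depend on them.

**The backward pass.** Let $B\ge1$ be a large constant, and start with $m^{(N)}\equiv1$. For $t=N,N-1,\ldots,1$, obtain $m^{(t-1)}$ from $m^{(t)}$ by applying the following rule as long as possible, with local errors evaluated at $\sigma_t$.

> If a free node $q$ has level $j$, value $2^{-k}$, and $\alpha_q\le B\min\{u_{j,k}^{-1/p},\,n_j\}$, halve its value and update the fractions.

The process stops, because all values in a weighting are at least $\Theta^{-J}$. Telescoping gives
$$
E_N=\mathcal F_{m^{(0)}}(\sigma_0)+\sum_{t=1}^N\big[\mathcal F_{m^{(t)}}(\sigma_t)-\mathcal F_{m^{(t-1)}}(\sigma_t)\big]+\sum_{t=1}^N\big[\mathcal F_{m^{(t-1)}}(\sigma_t)-\mathcal F_{m^{(t-1)}}(\sigma_{t-1})\big].\tag{14}
$$
The initial term is $O(1)$. Indeed, $|G_j|\lesssim r_j^\beta$, and at $\sigma_0$ we have $\alpha_j=O(1)$ and $\int|D_j|=O(r_j^d)$.

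**Bound on the first sum in (14):** Fix $j$ and $k$. Each halving from $2^{-k}$ at level $j$ lowers $u_{j,k}$ by the reciprocal of the number of nodes, which is $\asymp r_j^d$. The fraction never rises. By Lemma 5, these halvings cost in total at most
$$C\,2^{-k}r_j^{\beta-d}\int_0^1\min\{u^{-1/p},n_j\}^2\,du\le C\,2^{-k}r_j^{\beta-d}n_j^{(2-p)_+}.$$

**Bound on the second sum in (14):** Apply Lemma 4 to $m=m^{(t-1)}$, with local errors at $\sigma_t$. Its positive part is at most $2\tau_{t-1}+CW$, because $\int\mu_j\le\int m_j\lesssim\sum_k2^{-k}u_{j,k}$.

No free node of $m$ satisfies the halving rule. Lemma 3(c) and the bounded overlap of the balls $B(q,4\Gamma_j)$ therefore give
$$\sum_jr_j^\beta\int\mu_j\alpha_j\ge cB\sum_{j<J}\sum_k2^{-k}r_j^\beta f_{j,k}\min\{u_{j,k}^{-1/p},n_j\}.$$
Bound $W$ by Lemma 6. For large $B$, the last display cancels all terms with $j<J$ and $u_{j,k}^{-1/p}\le n_j$. Every other term with $j<J$ has
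$$f_{j,k}u_{j,k}^{-1/p}\le u_{j,k}^{1-1/p}\le n_j^{1-p}.$$
Level $J$ contributes $O(r_J^\beta)$, and $n_J\asymp1$. Each step thus adds at most $2\tau_{t-1}+C\sum_jr_j^\beta n_j^{1-p}$.

Since $Nr_j^\beta=r_j^{\beta-d}n_j$, we conclude that
$$E_N\le C\sum_{j=0}^Jr_j^{\beta-d}\,n_j^{(2-p)_+}+2\sum_{t<N}\tau_t.\tag{15}$$

If $s<d$, the $j$th term is $N^{2-2s/d}n_j^{2s/d-p}$. Since $p>2s/d$, the terms form a geometric series with sum $O(N^{2-2s/d})$.

If $s\ge d=1$, then $p>2$ and the $j$th term is $r_j^{2s-2}$. The sum is $O(\log N)$ for $s=1$, and $O(1)$ for $s>1$.

In each case the tolerances contribute at most the same order. This proves the upper bounds.

**Optimality:** The lower bounds are classical. Given $N$ points, there are $N$ disjoint balls of radius $cN^{-1/d}$ that avoid them. A sum of nonnegative bumps on these balls has $\rho$-integral $\gtrsim1$ and Sobolev norm $O(N^{s/d})$. The error is therefore $\gtrsim N^{-s/d}$, even with arbitrary weights.

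For $s=d=1$, change variables by the distribution function of $\rho$. The error is then comparable to the diaphony, which is $\gtrsim\sqrt{\log N}/N$ infinitely often for every sequence [14].

Finally, $\inf_x\|\delta_x-\rho\|_K>0$, so $N\,\mathrm{err}_N\gtrsim1$ for at least one of any two consecutive $N$. This completes the proof of Theorem 1. ∎

## 5 Other Kernels and Line Search

Outside the range (1), a single scale still gives an improvement over sampling. The next theorem covers, for example, the Gaussian kernel on the sphere.

**Theorem 2 (Herding beats sampling).** Let $K$ be any continuous positive semidefinite spectral kernel, and let $\tau_t=0$. Then $\mathrm{err}_N=o(N^{-1/2})$. If $K$ has any order $s>d/2$, then $\mathrm{err}_N=O(N^{-1/2-c})$ for some $c=c(s,d)>0$.

*Proof.* Let $(\kappa_i)$ and $(\lambda_i^2)$ be the eigenvalues of $K$ and $-\Delta$ on a common basis of nonconstant eigenfunctions. Put
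$$\omega(r)=r^2+\sum_i\kappa_i\min(1,r^2\lambda_i^2).$$
Since $K$ has finite trace, $\omega(r)\to0$ as $r\to0$.

With $a_0(t)=\rho(U_t)-\min U_t$, we have $E_{t+1}\le E_t-2a_0(t)+C_1$. Hence $\sum_{t<N}a_0(t)=O(N)$.

Let $T=K-e^{r^2\Delta}K$. The greedy choice gives $T\sigma_t(x_{t+1})\le0$. Also,
$$|\rho(T\sigma_t)|=\Big|\int(\rho-e^{r^2\Delta}\rho)(U_t-\min U_t)\Big|\lesssim r^2a_0(t),$$
and $\|\delta_x-\rho\|_T^2\lesssim\omega(r)$. Summing the increments gives $\|\sigma_t\|_T^2\lesssim1+N\omega(r)$ for all $t\le N$. Up to a factor of two, this bounds the part of $E_t$ with $\lambda_i>1/r$.

Let $Z(r)$ be the largest $1/\kappa_i$ with $\lambda_i\le1/r$ and $\kappa_i>0$, or zero if there is none. The projection onto these frequencies has norm $O(r^{-d/2})$ from $L^1$ to $L^2$. Applying it to $U_t-\min U_t$ bounds the rest of $E_t$ by $O(r^{-d}Z(r)a_0(t)^2)$.

Take the last $t\le N$ with $a_0(t)\le C_1/2$. Then $E_N\le E_t+C_1$. If there is no such $t$, then $E_N\le E_0$. In both cases,
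$$E_N\lesssim1+N\omega(r)+r^{-d}Z(r).$$
Letting $N\to\infty$ and then $r\to0$ proves the first claim. For a kernel of order $s$, we have $\omega(r)\lesssim r^{\min(\beta,1)}$ and $Z(r)\lesssim r^{-2s}$. Optimizing over $r$ proves the second. ∎

The construction in [8] chooses its step sizes by line search. In our setting, that choice rules out any polynomial gain. The proof adapts the argument of Canon and Cullum [5].

**Proposition 1.** Let $K$ have order $s>d/2$. Start with $\nu_1=\delta_{x_1}$. For any points $x_2,x_3,\ldots$, let $\nu_{t+1}$ be the measure closest to $\rho$ on the segment from $\nu_t$ to $\delta_{x_{t+1}}$. Then $\|\nu_N-\rho\|_K$ is not $O(N^{-1/2}\log^{-2}N)$.

*Proof.* Suppose it is, and let $g_t$ be the step size. Projection onto a segment gives
$$\|\nu_t-\rho\|_K^2-\|\nu_{t+1}-\rho\|_K^2\ge g_t^2\|\delta_{x_{t+1}}-\nu_t\|_K^2\gtrsim g_t^2$$
for large $t$. Hence $\sum_{t\ge N}g_t^2\lesssim N^{-1}\log^{-4}N$. Cauchy–Schwarz on dyadic blocks gives $\sum_tg_t<\infty$.

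So $\nu_t$ converges in total variation to an atomic probability measure $\nu$ with $\|\nu-\rho\|_K=0$. Since $\kappa>0$, this forces $\nu=\rho$, a contradiction. ∎

## 6 Conclusion

For smooth positive densities on spheres and tori, greedy summarization with equal weights is asymptotically better than sampling. For the proximity and distance kernels it is optimal in every dimension. Our argument does not determine the rate for smoother kernels, including the Gaussian, and it does not cover domains with boundary or densities that vanish. In one dimension it gives the optimal periodic $L^2$ discrepancy, but not the corresponding bound in the supremum norm.
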